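# Exact Minimax Risks for Scale and Degrees of Freedom in Skew-Symmetric Densities with a t or Normal Kernel

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A skew-symmetric density is a parametric symmetric kernel multiplied by an unknown skew function. In this article, we find the asymptotic minimax absolute error for the kernel's scale and shape when the location is also unknown and the parameters range over a compact rectangle. For the t kernel, the risk for the degrees of freedom $\nu$ is of order $(n\log^\nu n)^{-1/(\nu+2)}$, and the risk for the scale $\sigma$ is larger by a factor of order $\log n$. Both constants are determined exactly. For the normal kernel, the risk for the scale is asymptotically $\pi\sigma/(2\sqrt2\log n)$. The upper bounds hold for arbitrary skew functions, while the lower bounds hold for skew functions whose logit lies in a Sobolev ball of any order and any positive radius. For the t kernel, the efficient information for $(\sigma,\nu)$ has a positive definite limit along the least favorable sequences.

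Key words and phrases: Minimax risk, Profile likelihood, Roughness penalty, Skew-symmetric distribution, Tail index.

JEL classification: C13, C14.

## 1. Introduction

Data that are both asymmetric and heavy-tailed are often modeled by distorting a t distribution. The scale and the degrees of freedom then govern the probability of a large deviation, and one would like to estimate them without specifying the distortion. Following Azzalini [1] and Wang *et al.* [16], consider

$$p_{\theta,\Pi}(x)=2f_\xi(x-\mu)\,\Pi\Big(\frac{x-\mu}{\sigma}\Big),\qquad \theta=(\mu,\xi), \tag{1}$$

where $f_\xi$ is a symmetric kernel, $\xi$ consists of the scale $\sigma$ and any shape parameter, and $0\le\Pi(z)=1-\Pi(-z)\le1$. The skew-t distribution of Azzalini and Capitanio [2] is an example. Since the law of $|X-\mu|$ is free of $\Pi$, estimating $\xi$ is a regular parametric problem when $\mu$ is known.

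For unknown $\mu$, Ma *et al.* [11] derived locally efficient estimators, and Ma and Hart [12] used local likelihood. Other proposals match even moments [3] or the real part of the characteristic function [14]. Such criteria often have several solutions, and one remedy is to prefer the solution with the smoothest skew function; see [13, Section 5]. Chang *et al.* [4] wrote $\Pi=L(g)$, with $L$ the logistic cdf and $g$ odd, and penalized $\int(g^{(m)})^2$. They gave a rate for the resulting spline at the true $\theta$, and argued that the profile likelihood estimator of $\theta$ is asymptotically normal for every $m\ge1$. Their $\theta$ may include the degrees of freedom of a t kernel. These results concern a fixed distribution. We ask how much of the root-$n$ accuracy can be guaranteed over the class that the penalty defines.

Slow rates are known in three related settings. In parametric skew-symmetric families, Hallin and Ley [10] showed that singular Fisher information leads to rates $n^{-1/4}$, $n^{-1/6}$ or $n^{-1/8}$ for the skewness at symmetry. Ritov and Bickel [15] showed, in other semiparametric models, that positive information does not ensure a root-$n$ estimator. For nonparametric classes of tails $Ax^{-\nu}\{1+O(1/x)\}$, the results of Hall and Welsh [9] give the rate $n^{-1/(\nu+2)}$ for $\nu$, with a further factor $\log n$ for $A$, and Drees [7] bounded the asymptotic minimax risk for the tail index from both sides. Those lower bounds do not apply to (1), in which the whole law of $|X-\mu|$ is parametric.

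We show that, for the t kernel, this parametric structure improves the worst-case Hall–Welsh rates by only the factor $(\log n)^{-\nu/(\nu+2)}$. We find the exact constants, and a fixed bound on the roughness of $g$ does not change them. To our knowledge, even the minimax rates for the scale and the degrees of freedom in (1) have not been published before.

Section 2 defines an estimator and states the main theorem. Section 3 gives the least favorable distributions and their consequences. The normal kernel is treated in Section 4, and Section 5 concludes. The technical arguments are in the appendices.

## 2. Method

Let $X_1,\dots,X_n$ be a random sample from (1) with $\xi=(\sigma,\nu)$ and

$$f_\xi(x)=\frac{\nu A}{2}(\tau^2+x^2)^{-(\nu+1)/2},\qquad \tau=\sigma\sqrt\nu,\quad A=a_\nu\tau^\nu,\quad a_\nu=\frac{2\Gamma((\nu+1)/2)}{\nu\sqrt\pi\,\Gamma(\nu/2)}.$$

The parameter lies in a compact rectangle $\Theta\subset\mathbb R\times(0,\infty)^2$ with nonempty interior. Write $S_\xi(x)=2\int_x^\infty f_\xi$, and let $\varphi_\xi$ be the characteristic function of $f_\xi$. Throughout, $\ell=\log n$, and $\phi$ and $\Phi$ are the standard normal pdf and cdf.

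Let $\mathcal S$ be the class of all measurable skew functions. Put $I_j^2(g)=\int_{\mathbb R}(g^{(j)})^2$, and let $\mathcal S_{m,M}$ consist of the functions $L(g)$ with $g$ odd, bounded, infinitely differentiable and $\sum_{j=1}^mI_j^2(g)\le M^2$. This condition also bounds the penalty of [4] on any interval.

The constants involve a weight function. Let $\kappa=1+1/\nu$, let $\alpha$ be the unique positive root of

$$\frac1{1+e^{-\kappa\alpha}}=\frac1\alpha-\frac1{e^{(\nu+1)\alpha}-1}, \tag{2}$$

and put $y_1=(1+e^{-\kappa\alpha})/\alpha$ and $y_2=(1+e^{\kappa\alpha})/\alpha$. Define

$$\psi_\nu(y)=\begin{cases}0,&y\le1,\\ \log y-\kappa(1-1/y),&1<y\le y_1,\\ \psi_\nu(y_1),&y_1<y\le y_2,\\ \log y-\kappa(1+1/y),&y>y_2,\end{cases}\qquad J_\nu=\int_1^\infty\psi_\nu^2(y)\,\nu y^{-\nu-1}dy.$$

Finally, let

$$\varepsilon_n(\nu)=\left\{\frac{4(2\pi\nu)^\nu}{a_\nu J_\nu\,n\ell^\nu}\right\}^{1/(\nu+2)},\qquad \Lambda_\nu=\max_{t>0}\,t^{2/(\nu+2)}\Phi(-t),$$

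$$r_{n1}(\theta)=\Lambda_\nu\,\varepsilon_n(\nu),\qquad r_{n2}(\theta)=\frac{\sigma\ell}{\nu(\nu+2)}\,r_{n1}(\theta).$$

The estimator uses a small part of the sample to find two candidates, and the tail of the remainder to choose between them. Let $n_0=\lceil n/\sqrt\ell\,\rceil$ and $\delta=\ell/\sqrt n$. Let $\hat S_\mu(x)$ and $\hat\varphi_\mu(s)$ be the averages of $1\{|X_i-\mu|>x\}$ and $\cos s(X_i-\mu)$ over $i\le n_0$. The procedure is as follows:

1. Form the compact set $\mathcal C$ of all $\theta\in\Theta$ with
$$\sup_{x\ge0}\big|\hat S_\mu(x)^{1/2}-S_\xi(x)^{1/2}\big|\le\delta,\qquad \sup_{0\le s\le\ell^2}|\hat\varphi_\mu(s)-\varphi_\xi(s)|\le\delta.$$
If $\mathcal C$ is empty, return a fixed admissible $\xi$.

2. Take points of $\mathcal C$ with the smallest and the largest location, breaking ties lexicographically. Label them $\theta_+,\theta_-$ so that $\varepsilon=\nu_--\nu_+\ge0$, and put $\bar\mu=(\mu_++\mu_-)/2$. If $\varepsilon\le\varepsilon_n(\nu_+)/\ell$, return $\xi_+$.

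3. Otherwise put $T=2\pi\nu_+\tau_+/(\varepsilon\ell)$ and
$$W=\frac1{n-n_0}\sum_{i>n_0}\psi_{\nu_+}\Big(\frac{|X_i-\bar\mu|}{T}\Big),\qquad w(\xi)=\int\psi_{\nu_+}\Big(\frac{|x|}T\Big)f_\xi(x)\,dx.$$
Return the candidate $\xi_\pm$ for which $w(\xi_\pm)$ is nearer to $W$.

**Theorem 1.** *Consider the t kernel with $\theta\in\Theta$ unknown. Let $m\ge1$, $M>0$ and $\mathcal S_{m,M}\subset\mathcal P\subset\mathcal S$. Then*

$$\lim_{n\to\infty}\inf_{\hat\nu}\sup_{\theta\in\Theta,\,\Pi\in\mathcal P}\frac{\mathrm E_{\theta,\Pi}|\hat\nu-\nu|}{r_{n1}(\theta)}=1,\qquad \lim_{n\to\infty}\inf_{\hat\sigma}\sup_{\theta\in\Theta,\,\Pi\in\mathcal P}\frac{\mathrm E_{\theta,\Pi}|\hat\sigma-\sigma|}{r_{n2}(\theta)}=1,$$

*where the infima are over all estimators. The procedure above attains both limits.*

The upper bounds are proved in Appendix A, and the lower bounds follow from Theorem 2 below.

## 3. Limits of Smoothing

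### 3.1 A Least Favorable Pair

Two locations at a distance $d$ of order $1/\ell$ can be made nearly indistinguishable, because $\varphi_\xi$ is very small at the frequency $\pi/d$. Moving the center by $d$ changes $P(|X-\mu|>x)$ by a relative amount of order at most $d/x$, and the skew function controls the size and sign of this change. A change $\varepsilon$ in $\nu$ can therefore be concealed for $x$ up to about $d/\varepsilon$. The skew function that does so varies over this long range, so it has very little roughness. The next theorem, proved in Appendix B, makes this precise.

**Theorem 2.** *Consider the t kernel. Let $\theta_0=(\mu_0,\sigma,\nu)$ be interior to $\Theta$, let $t>0$, and let $0<\eta<1$. There are sequences $\theta_\pm\to\theta_0$ and uniformly bounded odd $g_\pm\in C^\infty(\mathbb R)$ such that the densities $p_\pm=p_{\theta_\pm,L(g_\pm)}$ have the following properties.*

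*(i) $I_j(g_\pm)\to0$ for every $j\ge1$.*

*(ii) $\xi_+=(\sigma,\nu)$, $\ \nu_--\nu=c_0\varepsilon_n(\nu)$ for a constant $c_0\ge(1-\eta)^2t^{2/(\nu+2)}$, and $\sigma_--\sigma\sim\sigma\ell(\nu_--\nu)/\{\nu(\nu+2)\}$.*

*(iii) $\liminf_n\int\min(p_+^{\otimes n},p_-^{\otimes n})\ge2\Phi(-t)$.*

*(iv) With $\mu$ and $\Pi$ as nuisance parameters, the efficient information matrices for $(\sigma,\nu)$ at $p_+$ and at $p_-$ converge to the same positive definite matrix.*

### 3.2 Consequences for Estimation and Inference

By (i), $L(g_\pm)\in\mathcal S_{m,M}$ for large $n$. Every estimator satisfies

$$\max_\pm\mathrm E_\pm|\hat\nu-\nu_\pm|\ge\frac{|\nu_--\nu_+|}2\int\min(p_+^{\otimes n},p_-^{\otimes n}), \tag{3}$$

and likewise for $\sigma$. Since $r_{nj}(\theta_\pm)/r_{nj}(\theta_0)\to1$, letting $\eta\downarrow0$ and maximizing over $t$ proves the lower bounds in Theorem 1.

Hence no choice of penalty order, smoothing parameter or rule for selecting among roots makes the profile estimator of $\sigma$ or $\nu$ uniformly root-$n$ consistent over $\Theta\times\mathcal S_{m,M}$.

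Suppose also that a confidence interval for $\nu$ has length $o_P(r_{n1})$ uniformly over this class. It contains both $\nu_+$ and $\nu_-$ with vanishing probability, so its two coverage probabilities sum to at most $2-2\Phi(-t)+o(1)$. Letting $t\downarrow0$ shows that its worst-case coverage is asymptotically at most $1/2$. The same holds for $\sigma$ with $r_{n2}$. By (iv), standard errors computed from the efficient information at $p_\pm$ are of order $n^{-1/2}$, so they do not reveal this failure.

## 4. Case Study: The Normal Kernel

The simulations in [4] use $f_\sigma(x)=\phi(x/\sigma)/\sigma$. For this kernel, form $\mathcal C$ and the midpoint $\bar\mu$ of its extreme locations as before. Let $k=\lceil\ell^2\rceil$, and define $z_n$ by $2\Phi(-z_n)=k/n$. Let $\tilde\sigma$ be the $k$th largest of the values $|X_i-\bar\mu|/z_n$, $i\le n$, projected onto the admissible range of $\sigma$. If $\mathcal C$ is empty, use a fixed admissible value.

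**Theorem 3.** *Consider the normal kernel, with $(\mu,\sigma)$ unknown in a compact rectangle $\Theta\subset\mathbb R\times(0,\infty)$ with nonempty interior. For $\mathcal P$ as in Theorem 1,*

$$\lim_{n\to\infty}\ \log n\ \inf_{\hat\sigma}\sup_{\theta\in\Theta,\,\Pi\in\mathcal P}\mathrm E_{\theta,\Pi}\Big|\frac{\hat\sigma}\sigma-1\Big|=\frac{\pi}{2\sqrt2},$$

*and $\tilde\sigma$ attains the limit.*

The proof is deferred to Appendix D.

## 5. Concluding Remarks

For both kernels, the asymptotic minimax risk is the same over an arbitrarily small Sobolev ball as over all skew functions. A fixed roughness bound helps in estimating $\Pi$ when $\theta$ is given, but it does not improve even the leading constant for $\xi$ when $\mu$ is unknown.

These are worst-case statements. The least favorable skew functions depend on $n$ and tend to $1/2$ locally uniformly, so the results do not contradict asymptotic normality at a fixed distribution. Our estimators serve to show that the bounds are sharp, and we make no claim about their performance in small samples.

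## Appendix A. Proof of the Upper Bounds in Theorem 1

Here $c,C>0$ depend only on $\Theta$, and all remainders are uniform. We abbreviate $\varepsilon_n=\varepsilon_n(\nu)$. The argument uses Lemmas 1 and 2 below and Lemma 3 of Appendix C.

For $s>0$, it is standard that

$$\varphi_\xi(s)=\frac{(\tau s)^{\nu/2}}{2^{\nu/2-1}\Gamma(\nu/2)}\int_0^\infty e^{-\tau s\cosh x}\cosh(\nu x/2)\,dx.$$

Consequently, for every $j\ge0$,

$$\varphi_\xi(s)\ge c(1+s)^{-1/2}e^{-\tau s}\quad(s\ge0),\qquad |\varphi_\xi^{(j)}(s)|\le C_js^{\nu/2}e^{-\tau s}\quad(s\ge1). \tag{4}$$

Also $S_\xi(x)=Ax^{-\nu}\int_1^\infty\nu(y^2+\tau^2/x^2)^{-(\nu+1)/2}dy$. Thus, for $x\ge1$,

$$\log S_\xi(x)=\log A-\nu\log x+R_\xi(x),\qquad |R_\xi(x)|+|\nabla_\xi R_\xi(x)|\le Cx^{-2}. \tag{5}$$

*Coverage.* The true $\theta$ lies in $\mathcal C$ with probability $1-O(1/n)$. Indeed, Chernoff's bound gives $P(|\sqrt{\hat p}-\sqrt p|>\delta/2)\le2e^{-n_0\delta^2/4}$ for a binomial proportion, and $n_0\delta^2\ge\ell^{3/2}$. Applying this wherever $S_\xi^{1/2}$ is a multiple of $\delta/2$, and using monotonicity, verifies the first condition in Step 1. For the second, discard observations with $|X_i-\mu|>n^{2/\nu}$; there are none with probability $1-O(1/n)$. The truncated cosines are $n^{2/\nu}$-Lipschitz in $s$ and have mean $\varphi_\xi(s)+O(n^{-2})$. Hoeffding's inequality on a grid of polynomial size then applies.

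The loss is bounded, so we may condition on a first subsample for which $\theta\in\mathcal C$. By Lemma 1(a,b), the values of $\xi$ in $\mathcal C$ differ by $O(\ell^2\varepsilon_n)$. In particular, $\varepsilon_n(\nu_+)\sim\varepsilon_n$. By Lemma 2, one candidate, which we call $\xi_*$, is within $o(\varepsilon_n/\ell)$ of the true $\xi$. If the procedure stops at Step 2, then $|\hat\nu-\nu|=o(\varepsilon_n)$.

*The test.* Otherwise $c\varepsilon_n/\ell\le\varepsilon\le C\ell^2\varepsilon_n$. Put $u=A_+T^{-\nu_+}$. Then $n^c\le T\le n$ and $nu\ge n^c$. Evaluate $\psi$, $J$ and the constants $B_1,B_2$ of Lemma 3 at $\nu_+$, and let $\zeta=\ell^3\varepsilon_n$.

For $\theta'\in\mathcal C$ and $y\ge1$, (5) gives

$$\log\frac{S_{\xi'}(Ty)}{S_{\xi_+}(Ty)}=\beta-(\nu'-\nu_+)\log y+O(\zeta T^{-2}),$$

where $\beta=O(\zeta)$ does not depend on $y$. Insert this in $w(\xi')=\int_1^\infty\psi'(y)S_{\xi'}(Ty)\,dy$, noting that $|\psi'(y)|\le C/y$. The term linear in $\beta$ vanishes by Lemma 3(c), and so

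$$w(\xi')-w(\xi_+)=u\{-(\nu'-\nu_+)B_1+O(\zeta^2+\zeta T^{-2})\}.$$

The remainder in braces is $o(\varepsilon)$. Therefore

$$w(\xi_+)-w(\xi_-)=u\varepsilon\{B_1+o(1)\},\qquad w(\xi)-w(\xi_*)=o(u\varepsilon). \tag{6}$$

Let $Y=|X-\mu|/T$ and $\bar Y=|X-\bar\mu|/T$. On $[1/2,\infty)$, the density of $Y$ is $\{1+o(1)\}u\nu_+y^{-\nu_+-1}$ locally uniformly, and it is at most $Cuy^{-1-\nu_+/2}$. By Lemma 1(a),

$$|\bar Y-Y|\le\frac{|\mu_+-\mu_-|}{2T}\le\{1+o(1)\}\frac{\varepsilon}{2\nu_+}.$$

The function $\psi$ is continuous, and $\psi'$ is bounded and Lipschitz between its three jumps. Hence, whatever $\Pi$ is,

$$|\mathrm E\psi(\bar Y)-w(\xi)|\le\tfrac12u\varepsilon\{B_2+o(1)\},\qquad \operatorname{Var}\psi(\bar Y)=u\{J+o(1)\},\qquad \mathrm E|\psi(\bar Y)|^3=O(u).$$

By (6) and $B_1-B_2=J$, the mean of $W$ lies on the same side of $\{w(\xi_+)+w(\xi_-)\}/2$ as $w(\xi_*)$, at distance at least $\frac12u\varepsilon\{J-o(1)\}$. Put $t=\frac12\varepsilon(nuJ)^{1/2}$. The definition of $T$ gives $\varepsilon=\varepsilon_n(\nu_+)t^{2/(\nu_++2)}$. By the Berry–Esseen theorem, the conditional risk satisfies

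$$\mathrm E|\hat\nu-\nu|\le\varepsilon\big[\Phi(-\{1-o(1)\}t)+C(nu)^{-1/2}\big]+o(\varepsilon_n)\le\{\Lambda_\nu+o(1)\}\varepsilon_n.$$

The bound for $\hat\sigma$ follows from Lemma 1(c), applied to $\theta$ and the selected candidate. □

**Lemma 1.** *Let $\theta,\theta'\in\mathcal C$ and $d=|\mu-\mu'|$. For large $n$,*

*(a) $d\le\{1+o(1)\}2\pi\tau/\ell$;*

*(b) $|\xi-\xi'|\le C\ell^2\{(d^\nu/n)^{1/(\nu+2)}+n^{-1/2}\}$;*

*(c) $|\sigma-\sigma'|\le\sigma\ell|\nu-\nu'|/\{\nu(\nu+2)\}+o(\ell\varepsilon_n)$.*

*Proof.* For (a) we may assume that $s=\pi/d\le\ell^2$. Then $\hat\varphi_\mu(s)+\hat\varphi_{\mu'}(s)=0$, so $\varphi_\xi(s)+\varphi_{\xi'}(s)\le2\delta$. By (4), $\tau s\ge\ell/2-O(\log\ell)$, which is (a).

The first condition in Step 1 implies, for $x\ge2$,

$$S_\xi(x+d)^{1/2}-2\delta\le S_{\xi'}(x)^{1/2}\le S_\xi(x-d)^{1/2}+2\delta.$$

By (5), whenever $d/x+\delta x^{\nu/2}=o(1)$,

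$$|\log(A'/A)-(\nu'-\nu)\log x|\le C\{d/x+\delta x^{\nu/2}+x^{-2}|\xi-\xi'|\}. \tag{7}$$

Use (7) at $x_0=\max\{C_0,(d/\delta)^{2/(\nu+2)}\}$ and at $2x_0$. Since $\xi\mapsto(\log A,\nu)$ is bi-Lipschitz, $|\xi-\xi'|$ is at most $C\log x_0$ times the right side of (7) at $x_0$. For a large constant $C_0$, the last term can be absorbed on the left. This gives (b).

Now use (7) at $x_1=(\ell\delta)^{-2/(\nu+2)}$ and at $2x_1$. By (a) and (b), its right side is $O(\varepsilon_n\ell^{2/(\nu+2)})$, and hence so is $|\nu'-\nu|$. As $\log x_1=\ell/(\nu+2)+O(\log\ell)$,

$$\log(A'/A)=(\nu'-\nu)\ell/(\nu+2)+o(\ell\varepsilon_n).$$

Comparison with $\log(A'/A)=\nu(\sigma'-\sigma)/\sigma+O(|\nu'-\nu|+|\xi'-\xi|^2)$ proves (c). □

**Lemma 2.** *Every $\theta\in\mathcal C$ satisfies $\min_\pm|\xi-\xi_\pm|=o(\varepsilon_n/\ell)$.*

*Proof.* Let the extreme locations be $\mu-a$ and $\mu+b$, where $0\le a,b\le C/\ell$. The addition formula gives

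$$\sin(a+b)\,\hat\varphi_\mu(1)=\sin b\;\hat\varphi_{\mu-a}(1)+\sin a\;\hat\varphi_{\mu+b}(1).$$

By Lemma 1, all three averages equal $\varphi_\xi(1)+O(n^{-c})$. Thus

$$4\sin\tfrac a2\sin\tfrac b2\sin\tfrac{a+b}2=\sin a+\sin b-\sin(a+b)=O(n^{-c}),$$

and $\min(a,b)=O(n^{-c/3})$. Apply Lemma 1(b) to $\theta$ and the candidate with the nearer location. □

## Appendix B. Proof of Theorem 2

Take $\mu_0=0$. Constants may now depend on $\theta_0$, $t$ and $\eta$. We construct one density $q$ whose symmetrizations about $h$ and $-h$ are close to two different t kernels, and then correct it in two ways. The search for a hardest pair follows the approach of Donoho and Liu [6], and the frequency cutoff is borrowed from deconvolution [8].

*Parameters.* Let $v$ and $\mathcal D$ be as in Lemma 3. Cut $v$ off smoothly at a large value, and mollify it away from $(0,1/2]$. This gives a smooth $\tilde v$ with bounded support such that $|\tilde v|\le1$, $\tilde v=v$ on $(0,1/2]$, and

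$$\tilde J=\int_0^\infty\tilde\psi^2\,\nu y^{-\nu-1}dy\le\frac{J_\nu}{1-\eta},\qquad\text{where }\tilde\psi=\mathcal D\tilde v.$$

Note that $\tilde\psi=0$ on $(0,1/2]$. Extend $\tilde v$ as an odd function, and put

$$h=\frac{(1-\eta)\pi\tau}{\ell},\qquad \varepsilon=\Big\{\frac{t^2(1-\eta)^{2\nu}J_\nu}{\tilde J}\Big\}^{1/(\nu+2)}\varepsilon_n(\nu),\qquad T=\frac{2(1-\eta)\nu h}{\varepsilon}.$$

Then

$$n\varepsilon^2AT^{-\nu}\tilde J=4t^2. \tag{8}$$

Let $\mu_\pm=\pm h$ and $\xi_+=(\sigma,\nu)$. Define $\xi_-$ by $\nu_-=\nu+\varepsilon$ and $\log(A_-/A)=\varepsilon(1+\log T)$. Since $\log T\sim\ell/(\nu+2)$, (ii) holds.

Write $f_\pm=f_{\xi_\pm}$, $f=f_+$, $\bar f=(f_++f_-)/2$ and $\langle x\rangle=(\tau^2+x^2)^{1/2}$. The notation $F\preceq\Omega$ means that $|F^{(j)}(x)|\le C_j\Omega(x)\langle x\rangle^{-j}$ for all $j\ge0$, uniformly in large $n$. Direct calculation gives

$$\log(f_-/f)+\varepsilon\{\log(\langle x\rangle/T)-\kappa\}\preceq\varepsilon^2+\varepsilon\ell\langle x\rangle^{-2}.$$

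Hence $f_-\preceq f$, $\bar f\asymp f$, and $\bar f/f\to1$ uniformly on $|x|\le CT$. Moreover,

$$f-f_-\preceq\begin{cases}\varepsilon(T/\langle x\rangle)^{1/4}f,&|x|\le T,\\ \varepsilon\log(2+|x|/T)f,&|x|\ge T/4,\end{cases}\qquad \frac{(f-f_-)(Ty)}{\varepsilon f(Ty)}\to\log|y|-\kappa, \tag{9}$$

where the limit is locally uniform in $y\ne0$.

*The odd component.* Let $F(x)=\int_0^x(f-f_-)$, which equals $-\int_x^\infty(f-f_-)$. Integrating (9) yields $F/(2h)\preceq(\langle x\rangle/T)^{3/4}f$ on $|x|\le T$. It also yields, locally uniformly on $(0,1]$,

$$\frac{F(Ty)}{2hf(Ty)}\to-(1-\eta)\,y(\log y-1)=-(1-\eta)v(y).$$

Take an even smooth $\omega$ with values in $[0,1]$, equal to 1 on $[-1/4,1/4]$ and supported in $[-1/2,1/2]$. Define the odd function

$$b(x)=\omega(x/T)\frac{F(x)}{2h}-(1-\eta)\{1-\omega(x/T)\}\tilde v(x/T)f(x).$$

With $\Omega_T(x)=\min\{(\langle x\rangle/T)^{3/4},1\}$, the preceding bounds give

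$$b\preceq\Omega_Tf,\qquad \limsup_n\,\sup_x|b|/\bar f\le1-\eta. \tag{10}$$

The residual $\rho=(f-f_-)/2-hb'$ vanishes on $|x|\le T/4$. Differentiating $b$ and using (9), we obtain, for $y\ne0$,

$$\frac{2\rho(Ty)}{\varepsilon f(Ty)}\to\tilde\psi(|y|),\qquad |\rho^{(j)}(Ty)|\le\frac{C\varepsilon\log(2+|y|)}{T^{\nu+1+j}(1+|y|)^{\nu+1}}\quad(j=0,1). \tag{11}$$

The terms containing $\omega'$ cancel in the limit, because $\tilde v=v$ on $(0,1/2]$.

*The two densities.* Let $\chi$ be even, smooth, supported in $(-\pi/2,\pi/2)$, and equal to 1 on $|s|\le(1-\eta/2)\pi/2$. Let $K_0,K_1,K_2$ have Fourier transforms

$$\chi(hs),\qquad \frac{\chi(hs)}{\cos hs},\qquad \frac{hs\,\chi(hs)}{\sin hs}.$$

Each is the rescaling, to bandwidth $h$, of a fixed even Schwartz function with integral 1. If $|G'|\le\Omega$ and $\Omega(x+y)\le C\Omega(x)(1+|y|)^C$, the mean value theorem gives

$$|K_j*G(x+a)-G(x)|\le Ch\,\Omega(x),\qquad |a|\le h. \tag{12}$$

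Put $q=K_1*\bar f+K_2*b$. Applying (12) to each derivative shows that

$$q(\cdot+a)-\bar f-b\preceq hf/\langle x\rangle,\qquad |a|\le h. \tag{13}$$

By (10), for large $n$, $q$ is a probability density with $q\asymp f$. Define

$$g_\pm(z/\sigma_\pm)=\log\frac{q(\pm h+z)}{q(\pm h-z)},\qquad q_\pm(z)=\frac{q(\pm h+z)+q(\pm h-z)}2. \tag{14}$$

The functions $g_\pm$ are odd and smooth. By (10), (13) and the chain rule, $g_\pm\preceq\Omega_T+h/\langle x\rangle$. They are therefore uniformly bounded, and $I_j^2(g_\pm)=O(T^{-1}+h^2)$ for $j\ge1$. This proves (i).

*The likelihood ratios.* Since $K_1*\bar f$ is even and $K_2*b$ is odd, Fourier transformation gives

$$q_\pm=K_0*(\bar f\pm hb')=K_0*(f_\pm\mp\rho).$$

By (14), $p_\pm(x)=q(x)(f_\pm/q_\pm)(x\mp h)$. Thus $p_\pm=q(1+k_\pm)$, where

$$k_\pm(x)=\frac{e_\pm\pm K_0*\rho}{q_\pm}(x\mp h),\qquad e_\pm=f_\pm-K_0*f_\pm.$$

The Fourier transform of $e_\pm$ is $\{1-\chi(hs)\}\varphi_{\xi_\pm}(s)$, which vanishes for

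$$|s|\le\frac{1-\eta/2}{1-\eta}\cdot\frac{\ell}{2\tau}.$$

By (4) and $\tau_-\to\tau$, this transform and each of its derivatives have $L^1$ norm $o(n^{-1/2})$. Fourier inversion and integration by parts give $\sup|e_\pm|/f=o(n^{-1/2})$.

Let $H(x)=\frac\varepsilon2\tilde\psi(|x|/T)$. By (11)–(13), $\varepsilon^{-1}(K_0*\rho/q_\pm)(Ty\mp h)$ tends to $\tilde\psi(|y|)/2$ for $y\ne0$. Its square, multiplied by $T^{\nu+1}q(Ty)$, is at most $C(1+|y|)^{-\nu-1}\log^2(2+|y|)$. Dominated convergence and (8) now give

$$n\mathrm E_q(k_\pm\mp H)^2\to0,\qquad n\mathrm E_qH^2\to t^2,\qquad n\mathrm E_qH^4\to0.$$

In the second limit, the odd component $b$ of $q$ contributes nothing because $H$ is even.

We have $\mathrm E_qk_\pm=0$. Under $q^{\otimes n}$, it follows that $\max_i|k_\pm(X_i)|\to0$ and $\sum_ik_\pm^2(X_i)\to t^2$ in probability, and that

$$\sum_i\log\{1+k_\pm(X_i)\}=\pm\sum_i\{H(X_i)-\mathrm E_qH\}-t^2/2+o_P(1).$$

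By Lyapunov's theorem, the sum on the right converges in law to $tZ$, with $Z$ standard normal. Fatou's lemma gives

$$\liminf_n\int\min(p_+^{\otimes n},p_-^{\otimes n})\ge\mathrm E\,e^{-t|Z|-t^2/2}=2\Phi(-t),$$

which is (iii).

*The information.* The tangent space for $\Pi$ consists of the square integrable functions with conditional mean zero given $|X-\mu|$. Efficient scores for $\theta$ are therefore conditional expectations given $|X-\mu|$; compare [11]. In terms of $z=x-\mu_\pm$, they are $\nabla_\xi\log f_\pm(z)$ for $\xi$ and $-(f_\pm d_\pm)'(z)/f_\pm(z)$ for $\mu$, where

$$d_\pm(z)=\frac{q(\pm h+z)-q(\pm h-z)}{2q_\pm(z)}.$$

By (10), (12) and (13), $d_\pm\mp h\bar f'/\bar f\preceq h^2+\Omega_T$. Since $\Omega_T(z)/\langle z\rangle\le CT^{-3/4}=o(h)$, the location score divided by $\mp h$ is bounded and converges pointwise to $f''/f$. Rescaling this score does not change the efficient information for $\xi$.

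By dominated convergence, the Gram matrix of the rescaled scores tends to that of $\partial_\nu\log f$, $\partial_\sigma\log f$ and $f''/f$ in $L^2(f)$. These nonzero functions tend to $-\infty$, $\nu/\sigma$ and $0$ at infinity, so they are linearly independent. The limiting Schur complement for $\xi$ is thus positive definite, which proves (iv). □

## Appendix C. The Weight Function

The function $\psi=\psi_\nu$ is the slope of a taut string, a device familiar from nonparametric regression [5]. Define

$$\mathcal Dv(y)=\log y-\kappa+\frac{v'(y)}\nu-\frac{\kappa v(y)}y,$$

$$B_1=\int_1^\infty\psi'(y)y^{-\nu}\log y\,dy,\qquad B_2=\int_1^\infty|\psi'(y)|y^{-\nu-1}dy.$$

**Lemma 3.** *(a) Equation (2) has a unique positive root, which is continuous in $\nu$. Moreover $1<y_1<\min(\kappa,y_2)$, and $\psi$ is continuous.*

*(b) There is $v\in C^1(0,\infty)$ with $|v|\le1$ and $\mathcal Dv=\psi$, such that $v(y)=y(\log y-1)$ on $(0,1]$ and $v=1$ on $[y_2,\infty)$.*

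*(c) $\int_1^\infty\psi'(y)y^{-\nu}dy=0$ and $B_1-B_2=J_\nu$.*

*Proof.* Let $k=\nu+1$. The left side of (2) increases from $1/2$ to 1. The right side decreases from $\infty$ to 0, since its derivative is $-\alpha^{-2}+k/\{4\sinh^2(k\alpha/2)\}<0$. This gives existence, uniqueness and continuity of the root.

We have $y_2/y_1=e^{\kappa\alpha}$ and $1/y_1+1/y_2=\alpha$, so $\psi$ is continuous at $y_2$. By (2), $1-1/y_1=\alpha/(e^{k\alpha}-1)\in(0,1/k)$, whence $1<y_1<\kappa$. Also $1+1/y_2=e^{k\alpha}(1-1/y_1)$, that is,

$$y_2^{-\nu}(1+1/y_2)=y_1^{-\nu}(1-1/y_1). \tag{15}$$

As functions of $u=y^{-\nu}$, let $U=u(\log y-1+1/y)$ and $V=u(\log y-1-1/y)$. Their slopes are $\log y-\kappa(1-1/y)$ and $\log y-\kappa(1+1/y)$. Their tangents have intercepts $u(1-1/y)/\nu$ and $u(1+1/y)/\nu$. By (15) and the continuity of $\psi$, the tangent to $U$ at $y_1$ is also tangent to $V$ at $y_2$.

Let $D(u)$ equal 0 for $y\le1$, $U$ for $1\le y\le y_1$, the common tangent for $y_1\le y\le y_2$, and $V$ for $y\ge y_2$. Then $D$ is $C^1$ and $dD/du=\psi(y)$.

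We claim that $V\le D\le U$. For $y\le1$, this is the inequality $V\le0\le U$. The tangent lies above $V$, because $V$ is concave in $u$. It lies below $U$ where $y\le\kappa$, because $U$ is convex there and $y_1<\kappa$. If $y_2>\kappa$, then on the remaining interval $U-D$ is concave and nonnegative at both ends. The claim follows.

Define $v$ by $D=u(\log y-1-v/y)$. Then $|v|\le1$, and differentiation gives $\mathcal Dv=\psi$. This proves (b).

Since $D(0+)=D(1)=0$, we have $\int_1^\infty\psi'y^{-\nu}dy=\int_0^1\psi\,du=0$. Finally, $v=-1$ where $\psi'<0$, and $v=1$ where $\psi'>0$. Integration by parts therefore gives

$$J_\nu=\int_1^\infty\psi'(y)D(y^{-\nu})\,dy=\int_1^\infty\psi'(y)\,y^{-\nu}\{\log y-1-v(y)/y\}\,dy=B_1-B_2.\qquad\square$$

## Appendix D. Proof of Theorem 3

*Upper bound.* As in Appendix A, $\theta\in\mathcal C$ with probability $1-O(1/n)$. Let $\theta',\theta''\in\mathcal C$ and $d=|\mu'-\mu''|$. The argument for Lemma 1(a), with $\varphi_\sigma(s)=e^{-\sigma^2s^2/2}$, gives $d\le\{1+o(1)\}\pi\sigma'/\sqrt\ell$. Taking $s=1$ gives $|\varphi_{\sigma'}(1)-\varphi_{\sigma''}(1)|\le d+2\delta$, so the scales in $\mathcal C$ differ by $o(1)$. Hence

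$$|\bar\mu-\mu|\le\{1+o(1)\}\frac{\pi\sigma}{2\sqrt\ell}.$$

The variables $2\Phi(-|X_i-\mu|/\sigma)$ are uniform. By Chernoff's bound, the $k$th smallest is $(k/n)\{1+O(\ell^{-1/4})\}$ with probability $1-O(1/n)$. On that event, the $k$th largest $|X_i-\mu|$ is $\sigma z_n+o(1/z_n)$, where $z_n\sim\sqrt{2\ell}$. Replacing $\mu$ by $\bar\mu$ moves this order statistic by at most $|\bar\mu-\mu|$. Thus $|\tilde\sigma-\sigma|\le\{1+o(1)\}\pi\sigma/(2\sqrt2\,\ell)$ outside an event of probability $O(1/n)$, on which the loss is bounded.

*Lower bound.* After an affine change of variable, we may take $(0,1)$ to be interior to $\Theta$. Fix $0<\eta<1$, and put

$$h=\frac{(1-\eta)\pi}{2\sqrt\ell},\quad \beta=\frac{\sqrt2}\pi,\quad \mu_\pm=\pm h,\quad \sigma_\pm^2=1\pm2\beta h^2,\quad R=\frac{(1-\eta/2)\pi}{2h}.$$

Then $e^{-R^2/2}=o(n^{-1/2})$. The function

$$G(w)=\frac{\sinh(w-\beta w^2)}{\sinh w\cosh w}=\frac{\cosh\beta w^2}{\cosh w}-\frac{\sinh\beta w^2}{\sinh w}$$

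is analytic for $|\operatorname{Im}w|<\pi/2$ and positive on $(-1/\beta,1/\beta)$. It satisfies

$$\tfrac12\{e^{\mp w}G(w)+e^{\pm w}G(-w)\}=e^{\pm\beta w^2}. \tag{16}$$

Define the real function

$$q(x)=\frac1{2\pi i}\int_{x-iR}^{x+iR}e^{s^2/2-sx}G(hs)\,ds=\phi(x)G_n(hx),\qquad G_n(w)=\int_{-R}^RG(w+ihy)\phi(y)\,dy.$$

On compact real sets, $G_n\to G$ uniformly together with all derivatives.

Let $|hz|\le1/\beta$, and define $q_\pm$ as in (14). Move the contours for $q(\pm h+z)$ and $q(\pm h-z)$ to real parts $z$ and $-z$, respectively. The horizontal sides contribute $O(\phi(z)e^{-R^2/2})$. Substituting $s\mapsto-s$ in the second integral and using (16), we obtain

$$q_\pm(z)=\frac1{2\pi i}\int_{z-iR}^{z+iR}e^{\sigma_\pm^2s^2/2-sz}ds+O(\phi(z)e^{-R^2/2})=f_{\sigma_\pm}(z)\{1+o(n^{-1/2})\}. \tag{17}$$

For the last step, the integral over the whole vertical line is $f_{\sigma_\pm}(z)$. Because $hz$ and $hR$ are bounded, the omitted part is $O(\phi(z)e^{-R^2/2})$ and $f_{\sigma_\pm}(z)\asymp\phi(z)$.

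Let $\omega$ be even, smooth, supported in $(-1/\beta,1/\beta)$, and equal to 1 on $|w|\le(1-\eta/2)/\beta$. For large $n$, put

$$g_\pm(z/\sigma_\pm)=\omega(hz)\log\frac{q(\pm h+z)}{q(\pm h-z)}=\omega(hz)\Big\{\mp2hz+\log\frac{G_n(\pm h^2+hz)}{G_n(\pm h^2-hz)}\Big\}.$$

As functions of $hz$, these are odd, have fixed compact support, and have each derivative bounded uniformly in $n$. Hence $I_j^2(g_\pm)=O(h^{2j-1})$, and $L(g_\pm)\in\mathcal S_{m,M}$ eventually.

Let $p_\pm$ be the corresponding densities, and let $x_n=\sqrt{2\ell}$, so that $hx_n=(1-\eta)/\beta$. By (17), $p_\pm=q\{1+o(n^{-1/2})\}$ uniformly on $|x|\le x_n$. Outside this interval, each density has mass at most

$$2\Phi\{-(x_n-h)/\sigma_+\}=O(n^{-1}\ell^{-1/2}).$$

The squared Hellinger distance between $p_+$ and $p_-$ is therefore $o(1/n)$, and $\int\min(p_+^{\otimes n},p_-^{\otimes n})\to1$. By the analogue of (3), the maximum risk is at least

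$$\{1-o(1)\}\frac{\sigma_+-\sigma_-}2\sim\beta h^2=\frac{(1-\eta)^2\pi}{2\sqrt2\,\ell}.$$

Letting $\eta\downarrow0$ completes the proof. □
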